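# A Dubins Theorem for Multi-Speed Vehicles with Bounded Acceleration: Exactly Ten Path Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the steering patterns needed for minimum-time motion of a planar vehicle with a bounded turn rate, a speed confined to a positive interval, and a symmetric bound on longitudinal acceleration. There are no obstacles, and position, heading and speed are prescribed at both ends. It is proved that some time-optimal trajectory always has at most four steering arcs. Its pattern is one of the ten words of the forms CSCC, CCSC and CCCC, possibly with arcs missing, and it consists of at most 22 pieces of lines, circles and circle involutes. The list is minimal: for suitable bounds and end states, each of the ten words is the exact pattern of the unique optimal trajectory. In particular, the six Dubins types do not suffice. When the duration is prescribed instead of minimized, it is enough to add the form CSCSC.

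## I. Introduction

This paper finds the counterpart of the six Dubins path types for a vehicle that can change its speed, but only at a bounded rate. The answer is a list of ten types with four arcs each. The list is valid for all positive values of the bounds and all end states, and no shorter sublist has this property.

### A. Literature Review

Dubins [1] proved that a constant-speed vehicle needs only the forms CSC and CCC. Later proofs use the maximum principle and a line on which all steering switches occur [2], [3]. When the speed may jump, Wolek, Cliff and Woolsey [4] obtained a finite sufficient family; see also [5]. The Generalized Multi-Speed Dubins Motion Model (GMDM) of Wilson, Gupta and Wettergren [6] assigns a separate speed to each arc of a Dubins path. It has closed-form solutions without an optimality guarantee, and its authors propose acceleration limits as future work.

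Less is known once accelerations are bounded. A bound on angular acceleration produces chattering extremals [7]. For a car with bounded acceleration and steering rate, the optimal primitives are known, but their order is found numerically [8], [9]. For an acceleration-limited differential drive, Ruiz [10] proved that each rest-to-rest optimum has finitely many switches and left a uniform bound open. These models differ from the one studied here, for which we know of no published sufficient family.

Several tools below have precedents. Second variations in the switching times are classical [11]. Reflection in a double tangent is a version of the Erdős–Nagy flip of a polygon [12]. At constant speed, fixed-time reachable sets are treated in [13], and minimization of the curvature bound at fixed length in [14].

### B. Motivation

The optimal paths of [4] contain speed jumps that a vehicle cannot execute. Smoothing a jump changes the turning radius and hence the end point. Speed and steering must therefore be optimized together, and a planner needs to know which steering patterns to search. The constant-speed proofs do not carry over, because successive turns are no longer congruent and the speed on one turn constrains the speed on the next.

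### C. Contributions

For obstacle-free motion, the paper establishes the following.

- **Sufficiency:** ten four-arc types, with an absolute bound on the number of segments, always contain a time-optimal trajectory.
- **Minimality:** each of the ten types is needed for some vehicle and some end states.
- **Reachability:** five arcs reach every state that can be reached at a prescribed time.

### D. Organization

Section II states the problem and Section III defines the path types. Section IV gives the theorems, Section V discusses their use, and Section VI concludes. Appendices A–E contain the proofs.

## II. Problem Description

Let $z=x+iy$ be the position, $\theta$ the heading and $v$ the speed. The vehicle obeys
$$\dot z=ve^{i\theta},\qquad \dot\theta=\omega,\qquad \dot v=u,$$
with measurable controls and constraints
$$|\omega|\le\omega_{\max},\qquad |u|\le a_{\max},\qquad m\le v\le M .$$
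Here $\omega_{\max},a_{\max}>0$ and $0<m<M$. A *state* is a triple $(z,\theta \bmod 2\pi,v)$. The objective is to join two given states in the least time $T$.

A straight speed change followed by a Dubins path joins any two states. The minimum is therefore attained, by the Arzelà–Ascoli theorem.

## III. Acceleration-Limited Motion Model

### A. Motion Primitives

A *segment* is a maximal time interval on which both controls are constant. If $\omega=0$, the vehicle follows a line. Otherwise its displacement over $[t,t']$ is
$$\Big[e^{i\theta}\Big(\frac{u}{\omega^2}-\frac{iv}{\omega}\Big)\Big]_t^{t'}. \tag{1}$$
The path is a circle if $u=0$ and a circle involute if $u\ne0$.

### B. Motion Model

An *arc* is a maximal interval on which $\omega$ is constant. It is a left turn L, a right turn R, or a straight S. A *junction* is a time separating two arcs. The letter C denotes a turn, and adjacent letters C denote opposite turns.

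**Definition 1.** A trajectory has *type* $W$ if its sequence of arcs is obtained from the word $W$ by deleting letters, possibly none. It is *standard* if its controls are piecewise constant with values in $\{0,\pm\bar\omega\}$ and $\{0,\pm\bar a\}$, for some $\bar\omega\le\omega_{\max}$ and $\bar a\le a_{\max}$.

Let $\Gamma$ consist of the following ten words.

| Form | Words |
|---|---|
| CSCC | LSLR, LSRL, RSLR, RSRL |
| CCSC | LRSL, LRSR, RLSL, RLSR |
| CCCC | LRLR, RLRL |

## IV. Optimality and Reachability Analysis

**Theorem 1 (Sufficiency).** *Any two states are joined by a time-optimal standard trajectory that has a type in $\Gamma$ and at most 22 segments. Moreover, every time-optimal trajectory on which neither control is identically equal to one of its bounds has this form, with $\bar\omega=\omega_{\max}$ and $\bar a=a_{\max}$.*

*Proof.* See Appendices A–D.

**Theorem 2 (Minimality).** *For every $W\in\Gamma$ there are bounds and end states for which the time-optimal trajectory is unique and its sequence of arcs is exactly $W$. For the eight words containing S, such end states exist whenever $2\pi a_{\max}\le\omega_{\max}(M-m)$.*

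*Proof.* See Appendix E.

**Theorem 3 (Prescribed duration).** *If two states are joined by a trajectory of duration $T$, then they are joined by a standard trajectory of duration $T$ that has at most 24 segments and a type in $\Gamma$ or of the form CSCSC.*

*Proof.* See Appendices A–D.

**Corollary 1.** *The conclusion of Theorem 3 also holds for meeting a goal with known motion in a known, spatially uniform current, with heading and speed measured relative to the current.*

*Proof.* Apply Theorem 3 at the meeting time, in the frame carried by the current. ∎

## V. Practical Considerations

Theorem 1 and (1) reduce the control problem exactly to finitely many finite-dimensional problems in elementary functions. The unknowns are the segment durations, $\bar\omega$ and $\bar a$. No closed-form solution of these problems is claimed.

The numbers four and ten are sharp over all vehicles, although a particular vehicle may need fewer types. The segment bounds 22 and 24 are not claimed to be sharp, and CSCSC is not claimed to be necessary in Theorem 3.

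## VI. Conclusions and Future Work

An acceleration limit replaces the six three-arc Dubins types by exactly ten four-arc types. Natural next questions concern the partition of the goal states among these types, unequal limits on braking and acceleration, and the time-risk cost of [6].

## Appendix A. Tight Trajectories

Fix the end states, a duration $T>0$, and bounds $\bar\omega,\bar a$ on $|\omega|,|u|$. For a trajectory $\mathbf k=(\theta,v)$ with real-valued $\theta$, let $K$ be the convex set of admissible pairs having the same values at $0$ and $T$. The displacement $F(\mathbf k)=\int ve^{i\theta}dt$ is smooth in the uniform norm.

Call $\mathbf k$ *rigid* if no loop in $K$ has an image under $F$ that avoids $F(\mathbf k)$ and has nonzero winding number about it. Call $\mathbf k$ *tight* if it is rigid, and so is every admissible trajectory with the same duration and end states whose turn rate is not constant.

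**Lemma 1.** *(i) If the duration $T$ is feasible, it is realized either by a standard trajectory with one arc and at most three segments, or by a trajectory that is tight for some positive $\bar\omega\le\omega_{\max}$, $\bar a\le a_{\max}$.*

*(ii) A time-optimal trajectory as in the second sentence of Theorem 1 is tight for $\omega_{\max},a_{\max}$.*

*Proof.* Let $\mathbf k_*$ be the affine member of $K$. If $\mathbf k$ is not rigid, then for small $\epsilon$ the convex set $(1-\epsilon)K+\epsilon\mathbf k_*$ still contains a loop whose image winds about $F(\mathbf k)$. It therefore contains some $\mathbf k'$ with $F(\mathbf k')=F(\mathbf k)$. Each control bound that is strict for $\mathbf k_*$ is uniformly strict on this set.

(i) Take $\bar a=a_{\max}$ and the least feasible $\bar\omega$. If $\bar\omega=0$, change speed at full rate toward a value $c$, hold it, and change to the final speed as late as possible. Some $c\in[m,M]$ gives the required length.

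If $\bar\omega>0$, every trajectory with nonconstant turn rate is rigid, hence tight. If there is none, also minimize $\bar a$. Then either $\bar a=0$ or the resulting trajectory is rigid, hence tight.

(ii) Both bounds are strict for $\mathbf k_*$. The smaller convex set can thus be compressed slightly in time while remaining admissible and retaining the winding loop. This would reach the goal sooner. The same applies to any optimal trajectory between these states with nonconstant turn rate. ∎

In Appendices A–D the trajectory is tight, and units are chosen so that $\bar\omega=\bar a=1$. A heading is *forward* if $\theta\equiv0$ and *backward* if $\theta\equiv\pi$ modulo $2\pi$. The line $y=0$ is the *axis*.

**Lemma 2.** *After a rotation and a translation, $\omega=\operatorname{sgn}y$ almost everywhere, and $v$ maximizes $\int v\cos\theta$ among the speeds in $K$. If $\theta$ is not constant, there are finitely many arcs and the heading is never backward on the axis.*

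*Proof.* The convex set $DF(\mathbf k)(K-\mathbf k)$ cannot contain $0$ in its interior, since a suitable triangle in $K$, shrunk toward $\mathbf k$, would violate rigidity. Rotate so that this set lies in $\operatorname{Re}\le0$. Variations of $v$ then give the claim about speed.

Integration by parts shows that $\omega$ maximizes $\int y\omega$ among functions bounded by 1 with the same integral. After translating $y$, we get $\omega=\operatorname{sgn}y$ where $y\neq0$. Almost everywhere on $\{y=0\}$ we have $\sin\theta=0$, and hence $\omega=0$.

The function
$$E=|y|/v+1+\cos\theta\qquad\text{satisfies}\qquad \dot E=-u|y|/v^2. \tag{2}$$
Thus $|\dot E|\le E/m$. Either $E\equiv0$ and $\theta$ is constant, or $E$ has a positive lower bound. In the latter case, headings on the axis stay away from backward. On an excursion between two zeros of $y$, the heading is backward where $|y|$ is largest. The durations of these excursions are therefore bounded below. ∎

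If $\theta$ is constant, then $y\equiv0$ and $v$ is the largest or smallest admissible speed, with at most three segments. Assume from now on that $\theta$ is not constant. All junctions and straights then lie on the axis, and straights are forward.

On a turn, define the *phase* $\phi=\omega\theta$ modulo $2\pi$, and put $Y=|y|$. Then
$$\dot\phi=1,\qquad \dot Y=v\sin\phi .$$
We often use $\phi$ as the time variable on a turn. A turn leaves a junction at a phase in $[0,\pi)$ and arrives at one at a phase in $(\pi,2\pi]$. An *inner* turn is one between two junctions. It is backward at some interior time.

A *zone* is a maximal interval on which $\cos\theta$ does not change sign. It is *fast* if $\cos\theta\ge0$ and *slow* otherwise. A *ramp* is a maximal interval with $u=1$ (up) or $u=-1$ (down), and a *cruise* is one with $u=0$. A *kink* is a time at which $u$ changes.

**Lemma 3.** *In a fast zone the speed rises, cruises at $M$, and falls. In a slow zone it falls, cruises at $m$, and rises. Changes occur at full rate, and any part may be absent. No kink lies on a boundary between zones. There is a continuous function $q$, zero at kinks and on cruises, such that on ramps*
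$$\dot q=-\cos\theta,\qquad uq\ge0. \tag{3}$$

*Proof.* The zeros of $\cos\theta$ are finite in number. By Lemma 2, on each zone $v$ is the largest or smallest admissible function with its end values. This gives the stated shapes.

Let $t$ be interior to an up ramp. If the ramp begins at a kink $s$, we may raise $v$ by $\epsilon$ on $[s,t]$, with transitions of length $O(\epsilon)$. Hence $\int_s^t\cos\theta\le0$. If it ends at a kink $s'$, we may lower $v$ on $[t,s']$, so $\int_t^{s'}\cos\theta\ge0$. When both kinks exist, these inequalities give $\int_s^{s'}\cos\theta=0$. Down ramps are symmetric, so $q$ exists. If one ramp fills $[0,T]$, take $q=u(T+1)-\int_0^t\cos\theta$.

Suppose a kink separates a fast zone from the following slow zone. Then (3) excludes a down ramp on either side. The left side is an up ramp or a cruise at $M$, and the right side is an up ramp or a cruise at $m$. Only two up ramps fit together, and they form no kink. The other kind of boundary is symmetric. ∎

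Differentiation shows that
$$h=Y+|q|+v\cos\theta \tag{4}$$
is constant. Also, $q+\sin\phi$ is constant along a ramp within a turn. Consequently, **a ramp with both of its kinks in one turn has equal values of $\sin\phi$ at its ends.**

We use mirror symmetry and *reversal*, which traverses the path backward and negates $\phi$, $u$ and $q$. We also use two operations that preserve the duration and end states.

- *Reflection:* if one line is tangent to the path at two times, reflect the intervening piece in it and keep $v$.
- *Retracing:* if $(\theta\bmod2\pi,v)$ has the same value at two times, run this pair backward between them.

Whenever the result has nonconstant turn rate, it is tight. All our lemmas then apply to it, with its own axis.

## Appendix B. Trajectories with a Straight

Let a turn end at a junction at phase $\beta\in(\pi,2\pi]$. Call it a *hook* if it contains the phases $[\alpha,\beta]$ for some $\alpha\in[0,\pi)$ with
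$$\int_\alpha^\beta v\sin(\phi-\alpha)\,d\phi\le0. \tag{5}$$
This forces $\beta>\alpha+\pi$. If the turn is forward at some time before its end, it is a hook with $\alpha=0$, because the integral equals $-Y(0)$. A *reversed hook* is a turn that becomes a hook under reversal.

**Lemma 4.** *Let a hook be followed by another turn, directly or after a straight.*

*(i) If the directions are opposite, the second turn is never backward. In particular, it is the last arc.*

*(ii) If the directions agree, the second turn is not a reversed hook.*

*Proof.* Assume the hook turns left.

(i) Suppose the heading on the second turn decreases from $\beta$ to $\pi$. For $\psi\in[\alpha+\pi,\beta]$, let $f(\psi)=\int v\sin(\theta-\psi)\,dt$, taken from heading $\psi-\pi$ on the hook to heading $\psi$ on the second turn. Clearly $f(\beta)<0$, and (5) gives $f(\alpha+\pi)>0$.

At a zero of $f$, the two points share a tangent line. They are distinct because they lie on opposite sides of the axis. Reflection creates a junction at each, so this tangent is the new axis. The two headings on it are opposite, so one is backward. This contradicts Lemma 2.

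(ii) Suppose the second turn is a reversed hook, with parameter $\alpha'$. Now take the integral $f(\psi)$ between the points of heading $\psi$ on the two turns, for $\alpha\le\psi\le2\pi-\alpha'$. By (5), $f(\alpha)\le0\le f(2\pi-\alpha')$.

Equality at either end requires a full revolution, adjacent to the straight, with both ends on the axis. Reflecting that revolution contradicts (i). Otherwise $f$ has an interior zero $\psi$. Reflection then gives a straight between inner turns of angles $2\pi-\psi$ and $\psi$. But each such turn has angle greater than $\pi$. ∎

**Lemma 5.** *A tight trajectory containing a straight has type CSCC, CCSC or CSCSC. If it is time-optimal, each inner turn adjacent to a straight has angle less than $2\pi$, and there is only one straight.*

*Proof.* **Step 1: at most five arcs.** An inner turn after a straight is a hook, so a turn directly following it is the last arc. If a second straight follows it instead, the inner turn consists of whole revolutions and can be reflected in the axis. Lemma 4(i) then applies to the next turn, whichever its direction. Together with reversal, this leaves the types CCSCC and CSCSC.

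**Step 2: a sign condition.** *If a turn starts at or passes through phase $0$ at a positive time with $q<0$, it is the last arc.*

Here $v(0)<M$, and (3) gives $u=-1$ until beyond phase $\pi$. Thus $v(\pi+s)<v(\pi-s)$ and $Y(\pi+s)>Y(\pi-s)$ for $0<s\le\pi$. This revolution has no junction and no cruise at $M$. Since $q+\sin\phi$ decreases on cruises at $m$, we get $q(2\pi)<0$, and the argument repeats.

By reversal, an inner turn has $q\le0$ at each forward time after its start.

**Step 3: CCSCC does not occur in full.** Suppose both turns adjacent to the straight are inner. By Step 2, $q\le0$ at the start of the straight and $q\ge0$ at its end. By (3), the straight is a cruise at $M$. We show that the following turn is a reversed hook. By reversal the preceding turn is then a hook, contradicting Lemma 4.

The claim is immediate if the angle is at least $2\pi$, so let it be $2\pi-\delta$ with $0<\delta<\pi$. The speed equals $M$ until a phase $\gamma\in[0,\pi/2)$. It then falls for a time $\lambda=\pi-2\gamma$, possibly cruises at $m$, and rises.

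If the up ramp ended inside the turn, it would be $[\pi+\gamma',2\pi-\gamma']$ with $\gamma'\ge\gamma$. Then $v(\pi+s)\le v(\pi-s)$ throughout, giving the contradiction $Y(2\pi-\delta)\ge Y(\delta)>0$. So the turn ends with a rise of duration $\lambda'\in[0,\lambda]$.

Put $X=\int v\cos\phi$ over the turn. Since $\int v\sin\phi=0$, integrating $v\sin(\phi+\delta/2)$ by parts gives
$$X\sin\tfrac\delta2=\big(M-v(2\pi-\delta)\big)\cos\tfrac\delta2+2\sin\tfrac\lambda2\sin\tfrac\delta2+2\sin\tfrac{\lambda'}2\cos\tfrac{\delta+\lambda'}2 .$$
This is nonnegative because $\lambda'\le\lambda\le\pi$. Finally, $X\ge0$ is the reversed form of (5) with $\alpha=\delta$.

**Step 4: removal of a revolution.** Let an inner turn after a straight have angle at least $2\pi$. By Step 2, $q(0)\ge0\ge q(2\pi)$. Also $q(0)<1$, since otherwise an up ramp would fill the revolution and $q(2\pi)>0$.

The speed therefore rises on $[0,\alpha]$, equals $M$ on $(\alpha,\gamma)$, and falls on $[\gamma,\pi-\gamma]$, for some $0\le\alpha\le\gamma<\pi/2$. Read backward from $2\pi$, it has the same description with parameters $\alpha',\gamma'$. It equals $m$ on $(\pi-\gamma,\pi+\gamma')$.

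The profiles $v(\phi)$ and $v(2\pi-\phi)$ on $[0,\pi]$ are pointwise ordered. This is clear if $\gamma=\gamma'$. If, say, $\gamma<\gamma'$, the second profile has the lower maximum, so $\alpha'=\gamma'$ and it lies below the first. Now
$$0\le Y(2\pi)=\int_0^\pi\big(v(\phi)-v(2\pi-\phi)\big)\sin\phi\,d\phi .$$
If the profiles differed, we would have $Y(2\pi)>0$ and $q(2\pi)=-\sin\alpha'<0$, contrary to Step 2. So they coincide.

The revolution thus has equal end speeds, and its displacement lies along the axis and equals
$$X=4\cos\gamma-2(1-\cos\alpha).$$
If $\gamma=0$, then $X=4$. Otherwise $v(\pi)=m\le v(0)$ gives $\alpha\le\pi-2\gamma$, so $1-\cos\alpha\le2\cos^2\gamma$ and $X\ge0$.

Replace the revolution by a straight of duration $2\pi\rho$ with speed $v(0)+\rho\,(v(t/\rho)-v(0))$. As $\rho$ goes from 0 to 1, its length goes from 0 to a value exceeding $X$. Some $\rho<1$ gives length $X$ and saves time. Since a turn between two straights consists of whole revolutions, the lemma follows. ∎

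## Appendix C. Trajectories without a Straight

Suppose there is no straight and there are $n\ge4$ junctions $t_1<\dots<t_n$. We derive a contradiction.

By Lemma 4(i) and reversal, at most two turns follow a forward time and at most two precede it. So the heading is never forward on $[t_1,t_n]$. Call $[t_j,t_{j+1}]$ *turn $j$*. On it, $\vartheta=\phi-\pi$ runs from $-A_j$ to $A_{j+1}$, where all $A_j\in(0,\pi)$. Put $w_j=v(t_j)\sin A_j$. Integrating over turn $j$ gives
$$\int v\sin\vartheta=0,\qquad d_j:=\int v\cos\vartheta=w_j+w_{j+1}-\int u\sin\vartheta. \tag{6}$$
Turn 1 is not a hook, so $d_1>0$.

### 1) The second variation

Let $\xi$ be constant on each arc and zero on the first and last. Let $\eta$ be constant on each ramp and zero on ramps touching $0$ or $T$. A *peak* is a kink from an up ramp to a down ramp at a speed below $M$. With brackets denoting jumps, define
$$\mathcal Q(\xi,\eta)=\sum_j w_j[\xi]_j^2+2\int u\sin\phi\,(\xi-\eta)^2dt+\sum_{\rm peaks}\cos\theta\,[\eta]^2 .$$

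**Lemma 6.** *$\mathcal Q$ is not positive definite on any two-dimensional subspace.*

*Proof.* For $(\xi,\eta)$ of size $\epsilon$, add $\omega\xi$ to each linear piece of $\theta$ and $u\eta$ to each ramp. Move the corners to the new intersections and truncate the speed to $[m,M]$. This is a continuous family in $K$. The change $\Delta y$ in the end point is a linear form $\Lambda(\xi,\eta)$ plus $O(\epsilon^2)$, and $\Lambda\ne0$ because $d_1\ne0$. Up to $O(\epsilon^3)$,
$$\Delta x=\int y\,\delta\omega+\int\cos\theta\,\delta v-\tfrac12\int v\cos\phi\,\xi^2-\int u\sin\phi\,\xi\eta .$$
Let $\xi_j^\pm$ be the values on the two sides of $t_j$. To the same accuracy, the first term is $-\frac14\sum w_j(\xi_j^-+\xi_j^+)^2$. By (6), the third is
$$\tfrac12\sum w_j\big((\xi_j^-)^2+(\xi_j^+)^2\big)+\tfrac12\int u\sin\phi\,\xi^2 .$$

In the second term only the corners contribute, since $\int\cos\theta=0$ on each shifted ramp. A kink between a ramp and a cruise contributes $-\frac12|\cos\theta|\eta^2$. A kink between two ramps contributes at least $-\frac12|\cos\theta|(\eta_-^2+\eta_+^2)$, as one sees by truncating at the original kink speed. A peak contributes exactly $-\frac14\cos\theta\,(\eta_-+\eta_+)^2$.

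On a shifted ramp, the two end values of $|\cos\theta|$ sum to $-\int u\sin\phi$. Adding the terms gives $\Delta x\ge\mathcal Q/4-O(\epsilon^3)$ and $\Delta x=O(\epsilon^2)$.

If the lemma fails, some vector in $\ker\Lambda$ has $\mathcal Q>0$. Choose a short line segment through it on which $\mathcal Q>0$ and at whose ends $\Lambda$ has opposite signs. Scale it by $\epsilon$. Mix the resulting trajectories with (affine heading, $v$), using weights in $[0,\epsilon^{3/2}]$. This mixing strictly decreases $x$ to first order.

On the boundary of this rectangle of trajectories, $\Delta x$ has opposite signs on two opposite sides, and $\Delta y$ has opposite signs on the other two. This contradicts rigidity. ∎

Call a junction *early* if $u=-1$ on $[0,t_j]$. Call it *late* if it is not early and $u=1$ on $[t_j,T]$. All other junctions are *free*.

To a free junction assign a time $s_j$. If $t_j$ is interior to a ramp, $s_j$ is the higher-speed end of that ramp, which is a kink. Otherwise $s_j=t_j$. Let $I_j$ be the interval between $t_j$ and $s_j$.

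**Lemma 7.** *For a free junction, $I_j$ lies in one zone and $u\sin\phi\ge0$ on it. Moreover, $n=4$ and all three classes of junction occur.*

*Proof.* By reversal, it suffices to consider $t_j$ inside an up ramp. After $t_j$, the quantity $q+\sin\phi$ is positive and can only jump upward until $s_j$. Just before $s_j$ it equals $\sin\phi(s_j)<1$.

By (2), $\cos\theta(t_j)\ge\cos\theta(s_j)>0$, so the next turn starts at a phase below $\pi/2$. The ramp must end before phase $\pi/2$, where $q$ would be negative. This proves the first claim.

Choose numbers $c_j$ with zero sum in each class, and put
$$\xi=\sum_jc_j\mathbf 1_{t>t_j},\qquad \eta=\sum_{j\ \rm free}c_j\mathbf 1_{t>s_j}.$$
The difference $\xi-\eta$ is supported on the intervals $I_j$ and on turns between two early or two late junctions. On such a turn $\xi-\eta$ and $u=\pm1$ are constant, and (6) gives
$$v|_{\vartheta=0}\int u\sin\phi=\int\vartheta\sin\vartheta\ge0.$$
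Hence $\mathcal Q\ge\sum w_jc_j^2$. By Lemma 6, $n$ exceeds the number of nonempty classes by at most one. ∎

### 2) Exclusion of four junctions

For the last early junction, let $s_j$ be the end of the initial ramp. For the first late junction, let it be the start of the final ramp. For these and the free junctions, put
$$\kappa_j=w_j+2\int_{I_j}u\sin\phi+p_j,$$
where $p_j=\cos\theta(s_j)$ if $s_j$ is a peak and $p_j=0$ otherwise. Free junctions have $\kappa_j>0$. If $\xi$ jumps by $c_j$ at these $t_j$ and $\eta$ jumps by $c_j$ at $s_j$, with $\sum c_j=0$, then $\mathcal Q=\sum\kappa_jc_j^2$.

Up to reversal there are two patterns.

- **Pattern I: early, free, free, late.** Lemma 6 gives $\kappa_1,\kappa_4<0$. It also shows that $\kappa_1+\kappa_2$ and $\kappa_3+\kappa_4$ are not both positive.
- **Pattern II: early, free, late, late.** The variation with $\eta=0$ and $\xi=1$ on turn 3 alone has $\mathcal Q>0$. It is $\mathcal Q$-orthogonal to the variation with $c_1=-c_2=1$.

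In both patterns we may therefore assume
$$\kappa_1+\kappa_2\le0. \tag{7}$$

Call a turn *grounded* if $v=m$ somewhere on it. If $h\le0$, then (4) excludes concave kinks. The speed then consists of a down ramp, a cruise at $m$ containing the free junctions, and an up ramp.

If $h>0$, then (4) and the proof of Lemma 7 show that each free junction has $A_j>\pi/2$, and that the speed rises and then falls in its zone. Call the junction *rising* if it is inside an up ramp, *falling* if it is inside a down ramp, and *level* otherwise.

On turn $j$, let the down ramp end at $\vartheta=k_j$ and the following up ramp begin at $\vartheta=l_j$, when these exist. For $h>0$, both exist on each turn adjacent to a free junction, and they are equal unless the turn is grounded. For $h>0$ and a free junction $t_{j+1}$ with $B=A_{j+1}$, equation (3) gives two facts.

**(a)** If the junction is not rising, then $l_j>0$ and the up ramp is $[l_j,\pi-l_j]$. If it is not falling, then $k_{j+1}<0$ and the down ramp is $[-\pi-k_{j+1},k_{j+1}]$.

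**(b)** If it is rising, the up ramp ends on turn $j+1$ at $\vartheta=-B'$, where $\pi/2<B'<B$ and
$$\sin B'=2\sin B-\sin l_j,\qquad -\sin k_{j+1}\ge\sin B'.$$
The up ramp is longer than $2B-\pi$ and the next down ramp is shorter. Hence turn $j+1$ is not grounded. By reversal, a falling junction cannot follow a grounded turn.

**Step 1: turn 1 is grounded.** Write $k=k_1$, $l=l_1$, $B=A_2$ and $J=\cos k-\cos A_1$. Since $\kappa_1=w_1-2J<0$, we have $|k|<A_1$. Only $h>0$ needs an argument. Put
$$P=\kappa_2-w_2+\int_l^Bu\sin\vartheta .$$
By (6), $\kappa_1+\kappa_2=d_1+P-J$. So (7) gives
$$P<J. \tag{8}$$

Suppose $t_2$ is not rising. If the up ramp reached $M$, then $A_1+k\le\pi-2l$. This would give $J\le2\sin\frac{A_1+k}2\le2\cos l\le P$. So the ramp ends at a peak, and
$$P=2\cos l+|\cos B|. \tag{9}$$

If $t_2$ is rising, then
$$P=\cos l+3|\cos B|-2|\cos B'|+p_2. \tag{10}$$
Here $l\le0$ would imply $\sin B'\ge2\sin B$ and hence $|\cos B'|\le2|\cos B|-1$. That would give $P\ge\cos l+1\ge J$.

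Thus in all cases $l>0$ and $P\ge\cos l+|\cos B|$. If turn 1 were not grounded, then $k=l>0$ and $v(-s)\ge v(s)$ for $s\ge0$. By (6), $A_1\le B$, so $J\le P$. This contradicts (8).

Evaluating (4) at $t_1$ now gives $h=H(A_1,k)$, where
$$H(A,k)=\sin A+\sin k-(m+A+k)\cos A .$$
Its partial derivatives are $H_A=(m+A+k)\sin A$ and $H_k=\cos k-\cos A$.

**Step 2: Pattern I with turn 3 grounded.** Put $k'=-l_3$. As for turn 1, $|k'|<A_4$ and $h=H(A_4,k')$. These facts are symmetric under reversal, so assume $k\ge k'$. Monotonicity of $H$ gives $A_1\le A_4$.

Both $|k|$ and $|k'|$ are smaller than $A_2$ and $A_3$. For $h>0$, this holds because $A_2,A_3>\pi/2$. For $h\le0$, we have $h=-m\cos A_2=-m\cos A_3$, which gives $A_2=A_3>A_1,A_4$.

Hence $k$ and $-k'$ are interior to the $\vartheta$-ranges of both turns 1 and 3. Turn 1 has speed $m$ at the first value, and turn 3 has speed $m$ at the second. At some intermediate heading their speeds agree. Retracing between these two times produces six junctions, contrary to Lemma 7.

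**Step 3: Pattern I with turn 3 not grounded.** Here $h>0$, and $t_2$ is not falling.

Suppose $t_2$ is rising. Then turn 2 is not grounded and $l_2=k_2<0$. By (a), $t_3$ is rising, and (6) gives $A_3\le B$. Let the up ramp through $t_3$ end at $\vartheta=-B''$. By (b),
$$1\ge\sin B''=2\sin A_3-\sin l_2\ge3\sin B .$$
Since $\sin B''>2\sin A_3$, we have $\pi-B''>2(\pi-A_3)$. The length $2A_3-B''-l_2$ of this ramp therefore exceeds $\pi$. The preceding down ramp is shorter than $\pi$, so it starts below $M$, and $p_2=|\cos B'|\le\cos l$. Now (10) gives $P\ge3|\cos B|>2\ge J$, contrary to (8).

So $t_2$ is level. By Step 1 it is a peak, and
$$B=\pi-l,\qquad P=3\cos l,\qquad h=(m+\pi-2l)\cos l .$$
Turn 2 is grounded, so $t_3$ is not falling. The down ramp on turn 3 is then $[k'-\pi,-k']$ with $k'=-l_3>0$. At its start, (4) gives $h>(m+\pi-2k')\cos k'$. Hence $k'>l$.

If $A_1>B$, then $q(t_1)\le0$ gives $k\ge A_1-\pi$, and (4) gives $h\ge(m+2A_1-\pi)|\cos A_1|>h$. Therefore $A_1\le B$, and likewise $A_4\le B$. By (8), $3\cos l<1+\cos l$, so $l>\pi/3$. Finally,
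$$\kappa_4=w_4-2(\cos k'-\cos A_4)\ge(A_4+l)\sin A_4+2\cos A_4-2\cos l .$$
For $A_4\le\pi/2$, the right side is at least $1-2\cos l>0$. On $[\pi/2,\pi-l]$ it decreases to $\pi\sin l-4\cos l>0$. This contradicts $\kappa_4<0$.

**Step 4: Pattern II.** Let $r_j$ be the time at which turn $j$ is backward, and put $Y_j=Y(r_j)$. We first show that $Y_1\le Y_3$.

If $k>A_3$, then $\cos A_3>0$, and evaluating (4) at $t_3$ gives
$$h\le H(A_3,-l_2)\le H(A_3,A_3)<H(A_1,k)=h .$$
So $k\le A_3$. The function $U=v-|q|$ satisfies $\dot U=u(1-\cos\vartheta)$ and $Y_j=h+U(r_j)$. With $k_+=\max(k,0)$, Step 1 and integration along the final ramp give
$$U(r_1)=m+k_+-\sin k_+\le m+A_3-\sin A_3\le U(r_3).$$
Thus $Y_1\le Y_3$. Also $v$ is nondecreasing after $r_2$. For $h>0$ this follows from (a), since $t_2$ is not falling.

Now apply reversal and renumber, mirroring if necessary so that turn 1 is a left turn. Then $u=-1$ on turn 1, $v$ is nonincreasing on $[t_1,r_2]$, and $Y_1\ge Y_3$. Put $\chi=\theta-\pi\in(-\pi,\pi)$ on the inner turns, and shift time so that $r_1=0$.

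Keep the speed fixed. Let $K'$ be the convex set of 1-Lipschitz functions $\tilde\chi:[t_1,r_2]\to[-\pi,\pi]$ with the end values of $\chi$. Replacing $\chi$ by $\tilde\chi$ moves the end point by
$$G(\tilde\chi)=\int_{t_1}^{r_2}v\,(e^{i\chi}-e^{i\tilde\chi})\,dt .$$
We have $G(\chi)=0$ and $G(-|\chi|)=2i(Y_1+Y_2)$. On the line segment from $\chi$ to $-|\chi|$, we have $\operatorname{Re}G\le0$. We construct a second path between them on which $\operatorname{Re}G\ge0$.

Let $\underline\chi$ be the least element of $K'$, and set
$$\chi_s=\max\big(\underline\chi,\min(\chi,t-2s)\big),\qquad 0\le s\le A_2 .$$
This path leads from $\chi$ to $\underline\chi$. Along it, $\frac{d}{ds}\operatorname{Re}G=-2D(s)$, where
$$D(s)=\int_{-\min(A_1+s,\pi)}^{A_2-s}v(\sigma+2s)\sin\sigma\,d\sigma .$$
If $2s\ge A_2-A_1$, then $D\le0$ because $v$ is nonincreasing. Otherwise $s<\pi/2$ and
$$D=\int_{-A_1}^{A_2}v(t+s)\sin(t-s)\,dt .$$
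The difference $v(t)-v(t+s)$ equals $s$ for $t\le A_2-s$. For larger $t$, both it and $\sin(t-s)$ are nonnegative. By (6) and $A_2-2s>A_1$,
$$D\le-d_1\sin s+s\big(\cos A_1-\cos(A_1+s)\big)\le-(d_1-s\sin A_1)\sin s+s(1-\cos s).$$
Moreover,
$$d_1=w_1+w_2+\cos A_1-\cos A_2\ge s\sin A_1+2\sin^2s .$$
Since $s\le2\sin s$ and $1-\cos s\le\sin^2s$, again $D\le0$. Complete the path by the line segment from $\underline\chi$ to $-|\chi|$. On it $|\tilde\chi|\ge|\chi|$, so $\operatorname{Re}G\ge0$.

The image of the loop formed by the two paths either contains $2i(Y_2+Y_3)$ or winds about it. As $K'$ is convex, some $\tilde\chi\in K'$ has $G(\tilde\chi)=2i(Y_2+Y_3)$. Use this function on $[t_1,r_2]$, and use $-\chi$ on $[r_2,r_3]$. The two changes in the end point cancel, so the new trajectory is tight.

It turns right before $t_1$, and its arcs after $r_2$ are LRLR. By Lemmas 5 and 7 it has at most five arcs. Hence $\tilde\chi$ decreases and then increases at full rate, which means $\tilde\chi=\underline\chi$. But then $\tilde\chi\le-|\chi|$, and the two differ because $-|\chi|$ has a local maximum at $r_1$. Thus $\operatorname{Re}G(\tilde\chi)>0$, a contradiction.

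Therefore **a tight trajectory without a straight has type CCCC.** ∎

## Appendix D. Proof of Theorems 1 and 3

Lemma 1, Lemma 5 and Appendix C give the asserted types. It remains to count segments.

**Lemma 8.** *A turn has at most ten kinks in its interior.*

*Proof.* A turn of angle at most $4\pi$ meets at most five zones in its interior, each with at most two kinks. So let the angle exceed $4\pi$.

Suppose $v(\phi+2\pi)=v(\phi)$ at two interior times. Retracing creates an inner turn of angle $2\pi$, which must start and end forward. One of its neighbors has angle greater than $\pi$ and is therefore backward at some time. This contradicts Lemma 4(i) or its reversal. Up to reversal, we may thus assume $v(\phi+2\pi)>v(\phi)$ throughout the interior.

Cruises at $m$ then lie within the first $2\pi$ of the turn, and cruises at $M$ within the last $2\pi$. On a stretch without cruises, $u=\operatorname{sgn}(c-\sin\phi)$ for a constant $c$, so three consecutive kinks span exactly $2\pi$. It follows that there is at most one cruise at $m$, with at most one kink before its start. The symmetric statement holds at $M$.

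All but four kinks therefore lie in one closed stretch without cruises. If this stretch contained seven kinks, it would contain some $[j\pi,(j+5)\pi]$ in the interior of the turn. For $\psi=j\pi$ and $\psi=(j+3)\pi$,
$$\int_0^{2\pi}v(\psi+s)\sin s\,ds=-\int_0^{2\pi}u(\psi+s)(1-\cos s)\,ds .$$
These two values agree, because $u$ is periodic and $u\cos\phi$ has mean zero.

Steer in the opposite direction during both revolutions, keeping the speed. This preserves $x$, and the two changes in $y$ cancel. The result is a tight trajectory with at least five consecutive turns, which is impossible. So there are at most $6+4$ kinks. ∎

If no turn exceeds $2\pi$, there are at most four turns with at most two zone boundaries each. This gives at most 18 kinks.

Suppose instead that a turn exceeds $2\pi$. Lemma 4 and Step 1 of Lemma 5 limit what lies on either side of it. A turn that is never backward has at most one zone boundary, and a turn of angle below $2\pi$ has at most two. The rest of the trajectory thus meets at most

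- four zones if the long turn is the first or last arc;
- two zones on each side if it is an inner turn adjacent to no straight or to two straights;
- five zones if it is an inner turn adjacent to exactly one straight.

The first two cases give at most 18 kinks. The last gives at most 20 kinks and four arcs, and Lemma 5 excludes it for time-optimal trajectories. The number of segments is at most the number of kinks plus the number of arcs. This yields 22 in Theorem 1 and 24 in Theorem 3. ∎

## Appendix E. Proof of Theorem 2

Take $\omega_{\max}=a_{\max}=1$ and $M\ge m+2\pi$. By mirror symmetry and reversal, it suffices to treat LSLR, RSLR and RLRL. A *competitor* of a trajectory joins the same states in at most the same time. In each example we find a base trajectory that is its own only competitor, and then attach short arcs.

Let a reference trajectory satisfy $\omega=\operatorname{sgn}y$. Let $\theta+\delta$ be admissible, with $\delta=0$ at both ends. Put $N=\|\delta\|_{L^2}$ and $\Pi=\int|y\dot\delta|=-\int y\dot\delta$. At fixed speed, as $\|\delta\|_\infty\to0$,
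$$\Delta x=-\Pi-\tfrac12\int v\cos\theta\,\delta^2+o(N^2),\qquad \Delta y=\int v\cos\theta\,\delta+O(N^2). \tag{11}$$

Near a junction $t_j$ with $w=v|\sin\theta|>0$, we have $|y|\ge w|t-t_j|/2$. Since $|\dot\delta|\le2$, the total variation $V$ of $\delta$ there satisfies
$$\Pi\ge wV^2/16. \tag{12}$$
Thus, if $\Pi=O(N^2)$, the variation of $\delta/N$ is bounded near such junctions and tends to zero where $|y|$ is bounded below.

### 1) The words LSLR and RSLR

The base trajectory is $\theta=t$, $v=m+t$ on $[0,\Theta]$, where $\Theta\in(\pi,2\pi)$ solves $\int_0^\Theta v\sin t\,dt=0$. Its displacement is nonzero because $\int v\cos(t-\Theta/2)\,dt>0$. Hence $\int v\cos t\,dt\ne0$.

The end speeds force every competitor to have the same duration and speed. Its heading change is either $\Theta$, which forces the base trajectory, or $\Theta-2\pi$. In the second case put $\beta=\pi-\Theta/2$. The competitor's heading $\tilde\theta$ satisfies
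$$|\tilde\theta+\beta|\le\beta+\min(t,\Theta-t)\le\pi .$$
So $\cos(\tilde\theta+\beta)\ge\cos(t+\beta)$, strictly near a zero of $\tilde\theta+\beta$. The displacements differ, and this case is impossible.

Now use speed $m+t$ along four arcs: a turn of either direction for time $\epsilon$, a straight for time $\epsilon$, a left turn until the path returns to the line of that straight, and a right turn for time $\epsilon$. With that line as axis, $\omega=\operatorname{sgn}y$.

Suppose there are distinct competitors along a sequence $\epsilon\to0$. They have the same duration and speed. By compactness and uniqueness of the base, $\delta\to0$ uniformly, and (11) gives $\Pi=O(N^2)$.

Along a subsequence, $\delta/N$ is bounded away from $t=0$ and converges to a constant $c$, pointwise on $(0,\Theta)$ and weakly in $L^2$. The equation $\Delta y=0$ gives $c=0$. The unit mass $\delta^2dt/N^2$ therefore concentrates at $t=0$, where $\cos\theta\to1$. Then (11) gives $\Delta x<0$, a contradiction.

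### 2) The word RLRL

Let $B=\pi/12$, let $\lambda>0$ be small, and take $m=\lambda^3$. On $[-2B-A,B]$, define the base trajectory by
$$\theta=\pi+\chi,\qquad \chi=\min(t+2B,-t),\qquad v=m+\max(|t|-B+\lambda,0).$$
By the intermediate value theorem, choose $A\in(0,B)$ so that $\int v\sin\chi=0$ on the left turn. The same holds on the right turn by symmetry. Thus $\omega=\operatorname{sgn}y$, with both ends on the axis.

Let a competitor be faster by $\tau\ge0$. The end speeds give $\tau\le2B$. For comparison, insert into it a pause on $[-\tau/2,\tau/2]$ with zero speed and constant heading. Outside the pause its speed is $v+b$ with $b\ge0$; put $b=0$ on the pause. Its heading relative to $\pi$ is $\chi+\delta$, where
$$\delta\le0,\qquad \chi+\delta>-3B,\qquad \chi+\delta\le-t-\tau\ \text{ for }t\le-\tau/2 .$$
On $[-3B,B]$, the function $\sin(\,\cdot-2B)$ is at most $-\sin B$ and has derivative at least $\sin B$. Equality of the corresponding displacement components gives
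$$\sin B\int(v|\delta|+b)\,dt\le\int_{-\tau/2}^{\tau/2}v\,dt. \tag{13}$$

If $\tau>2(B-\lambda)$, the right side is $O(\lambda^2)$, whereas $|\delta|\ge B/2$ on $[-5B/4,-B]$. This is impossible for small $\lambda$. Otherwise the right side equals $\lambda^3\tau$, while $|\delta|\ge\tau$ on $[-B,\lambda-B]$ gives $\int v|\delta|\ge\lambda^2\tau/2$. So $\tau=0$, and (13) gives $\delta=b=0$. The base is its own only competitor.

Fix such a $\lambda$. Attach a right turn before the base and a left turn after it, each of duration $\epsilon$, with the same formula for $v$. The relation $\omega=\operatorname{sgn}y$ persists. Suppose there are distinct competitors along a sequence $\epsilon\to0$. By compactness $\tau\to0$ and, after inserting pauses, $\delta\to0$ uniformly.

The speed changes add at most $m\tau-\frac12\int b$ to $\Delta x$ in (11). On the pause, $|\dot\delta|=1$ and $|y|\ge\frac12\lambda^2\sin(B-\lambda)\ge2m$. Hence $m\tau\le\Pi/2$, and
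$$\int b+\Pi\le\int v\cos\chi\,\delta^2+o(N^2). \tag{14}$$
Thus $\int b$, $\Pi$ and $\tau$ are $O(N^2)$. In particular, $N\ne0$.

All three junctions have $w>0$. Along a subsequence, $\delta/N$ therefore converges boundedly to constants $c_1,c_2$ on the two inner turns, and these are not both zero. Let $d_j=\int v\cos\chi$ on those turns. The equation $\Delta y=0$, inequality (14), and (12) at the last junction give
$$d_1c_1+d_2c_2=0,\qquad \tfrac1{16}\lambda\sin B\;c_2^2\le d_1c_1^2+d_2c_2^2 .$$
Here $d_2=O(\lambda^2)$, while $d_1$ has a positive lower bound independent of $\lambda$. For sufficiently small $\lambda$, these relations force $c_1=c_2=0$, a contradiction. ∎
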